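# A SHORT PROOF THAT BINARY DIRECTIONS SUFFICE IN NETWORK SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

Consider a finite sum of loss functions, each depending on the difference of two variables and having finite right and left derivatives. Hassin proved that if such a sum has a direction of descent at a point, then it has one whose coordinates are all 0 or 1. We give a proof of a few lines, based on reading off the coefficients of a linear form. It needs no induction, integration or convexity. The linearity that it exploits is familiar from the Lovász extension of a set function.

---

In the *network synchronization* problem a real number is assigned to each node of a graph. Every arc incurs a loss determined by the difference between the numbers at its ends, and the total loss is to be minimized. In applications such as the timing of traffic signals the losses are periodic, so convexity cannot be assumed.

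Hassin (1996) proposed a local search for this problem in which each step adds a common amount to the variables of a subset of the nodes. The method rests on his Theorem 1: when no such move has a negative derivative, no direction at all has one. He notes that related results are implicit in Rockafellar (1984). His proof takes a descent direction with as few distinct coordinate values as possible, lowers its largest value to the next one, and computes the effect on the derivative.

Statements of the same kind are known in other settings. Murota and Shioura (2000) treat polyhedral L-convex functions, and Nishida (2025, Theorem 4.1) handles a class of these under tropical linear constraints by removing one level of the direction at a time. Raguet and Landrieu (2018, Lemma 2.1 and Proposition 2.4) obtain descent directions with coordinates in $\{-1,0,1\}$ for objectives with a total variation term, by repeatedly merging coordinate values.

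The shortest route to Hassin's theorem that we know from earlier work is the level-set, or coarea, formula for cut functions. It belongs to the theory of Choquet (1953) and Lovász (1983); see also Chambolle and Darbon (2009) and Bach (2010, Sections 2 and 10.2). On this route one proves an identity expressing the derivative in a given direction through the derivatives along its level sets.

In this paper we prove the theorem without first establishing such an identity, and without computing the derivative along any cut. Once the order of the coordinates of a direction is fixed, the derivative is a linear form in the gaps between consecutive coordinates. The hypothesis says that the coefficients of this form are nonnegative. We next fix notation and give the proof. We then recover the optimality conditions for convex losses and for network flows, and compare the argument with the earlier ones.

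## 1. A MATHEMATICAL FORMULATION

The total loss is

$$f(x)=\sum_{i,j=1}^{n} g_{ij}(x_i-x_j),\qquad x\in\mathbb R^n, \tag{1}$$

where $g_{ij}:\mathbb R\to\mathbb R$. A missing arc is represented by $g_{ij}=0$. The derivative of $f$ at $x$ in the direction $d$ is

$$f'(x,d)=\lim_{\epsilon\downarrow 0}\frac{f(x+\epsilon d)-f(x)}{\epsilon}.$$

We write $\mathbb B^n$ for the set of nonzero vectors in $\{0,1\}^n$.

The proof uses one fact from calculus. If $G$ has a finite right derivative $a$ at $s$, and $r\ge0$, then $(G(s+\epsilon r)-G(s))/\epsilon\to ar$ as $\epsilon\downarrow0$.

## 2. OPTIMALITY CONDITIONS

**Theorem 1** (Hassin 1996). *Let $f$ be given by (1), where every $g_{ij}$ has finite right and left derivatives everywhere, and let $x\in\mathbb R^n$. If $f'(x,b)\ge0$ for every $b\in\mathbb B^n$, then $f'(x,d)\ge0$ for every $d\in\mathbb R^n$. The same holds with both inequalities reversed.*

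**Proof.** Given $d$, number the nodes so that $d_1\ge\dots\ge d_n$. For $i<j$ let $a_{ij}$ be the right derivative of $g_{ij}(s)+g_{ji}(-s)$ at $s=x_i-x_j$. Along any direction $v$ whose gaps $t_k=v_k-v_{k+1}$ are all nonnegative, $x_i-x_j$ grows at the rate $t_i+\dots+t_{j-1}\ge0$. Hence

$$f'(x,v)=\sum_{i<j}a_{ij}\,(t_i+\dots+t_{j-1})=c_1t_1+\dots+c_{n-1}t_{n-1}, \tag{2}$$

with coefficients $c_k$ that do not depend on $v$. The binary direction with $k$ ones followed by zeros has $t_k=1$ and all other gaps zero, so $c_k\ge0$ by hypothesis. Taking $v=d$ in (2) gives $f'(x,d)\ge0$. For the reversed inequalities, replace $f$ by $-f$. ∎

Ties among the coordinates of $d$ may be broken arbitrarily, since zero gaps are allowed in (2). The terms with $i=j$ are constant and contribute nothing.

The criterion for convex losses follows as in Hassin's paper.

**Theorem 2** (Hassin 1996). *Let $f$ be given by (1), where every $g_{ij}:\mathbb R\to\mathbb R$ is convex. Then $x$ minimizes $f$ over $\mathbb R^n$ if and only if $f'(x,b)\ge0$ for every $b\in\mathbb B^n$. If instead every $g_{ij}$ is concave, then $x$ maximizes $f$ if and only if $f'(x,b)\le0$ for every $b\in\mathbb B^n$.*

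**Proof.** A convex function on $\mathbb R$ has finite one-sided derivatives, so Theorem 1 applies. At a minimizer every directional derivative is nonnegative. Conversely, if the condition holds, then convexity and Theorem 1 give $f(y)-f(x)\ge f'(x,y-x)\ge0$ for every $y$. In the concave case consider $-f$. ∎

## 3. NETWORK FLOW

Consider a minimum cost circulation problem on a directed graph $(N,A)$, with unit costs $\gamma_e$ and finite bounds $l_e\le u_e$. For an arc $e=(i,j)$ and a vector $p\in\mathbb R^N$ put $y_e=p_j-p_i+\gamma_e$. The dual problem is to maximize

$$D(p)=\sum_{e\in A}\min\{l_ey_e,\;u_ey_e\}.$$

Let $l^p_e$ and $u^p_e$ be the right and left derivatives of the term of $e$ with respect to $y_e$. Thus $(l^p_e,u^p_e)$ equals $(l_e,l_e)$, $(l_e,u_e)$ or $(u_e,u_e)$ according as $y_e$ is positive, zero or negative. For $S\subseteq N$ define

$$I(S)=\sum_{e\text{ enters }S}l^p_e-\sum_{e\text{ leaves }S}u^p_e .$$

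**Theorem 3** (Hassin 1983). *A vector $p$ maximizes $D$ if and only if $I(S)\le0$ for every nonempty proper subset $S$ of $N$.*

**Proof.** The function $D$ has the form (1) with concave terms. Raising $p$ on $S$ at unit rate raises $y_e$ on the arcs entering $S$, lowers it on the arcs leaving $S$, and leaves the other arcs unchanged. So the derivative of $D$ along the indicator vector of $S$ is $I(S)$. Since $I(N)=0$, the claim is the concave case of Theorem 2. ∎

## 4. COMPARISON WITH EARLIER PROOFS

Hassin's argument normalizes $d$, chooses a minimal counterexample, and constructs two auxiliary directions. It then expands the derivative in positive and negative parts and evaluates the difference of two such expansions across a cut. None of these steps occurs in Section 2.

The level-set argument is closer to ours. Write $z^+=\max\{z,0\}$, and let $b^\tau$ be the indicator vector of $\{i: d_i>\tau\}$. The argument has three steps:

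1. Expand $f'(x,d)=\sum_{i,j}w_{ij}(d_i-d_j)^+$, with real weights $w_{ij}$ formed from the one-sided derivatives.
2. Verify for each pair that $(d_i-d_j)^+=\int_{\mathbb R}(b^\tau_i-b^\tau_j)^+\,d\tau$.
3. Exchange the sum and the integral, and recognize the integrand as $f'(x,b^\tau)$.

Equation (2) takes the place of the first step, and sorting makes the positive parts unnecessary. The other two steps serve to identify the coefficients with derivatives along cuts. We get this by substituting a binary vector into (2), because in terms of the gaps these vectors are the unit vectors.

The level-set identity then comes out as a consequence. If $d_1\ge\dots\ge d_n$ and $b^{(k)}$ consists of $k$ ones followed by zeros, then the proof gives $c_k=f'(x,b^{(k)})$, and so

$$f'(x,d)=\sum_{k=1}^{n-1}(d_k-d_{k+1})\,f'(x,b^{(k)}). \tag{3}$$

This is the classical formula for the Lovász extension of a set function that vanishes on the empty set and on the whole ground set (Bach 2010, Section 2). Neither (3) nor the device of sorting and passing to gaps is new. The saving over Hassin's proof is substantial. The saving over the level-set argument, which is itself short, is modest: the two rest on the same fact, and ours omits the separate verification of the identity.

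## 5. SUMMARY

For a finite sum of losses that depend on differences and have finite one-sided derivatives, the directional derivative is linear in the gaps of a sorted direction. Each coefficient is the derivative along a binary direction. Hassin's theorem follows in full, because a linear form with nonnegative coefficients is nonnegative on nonnegative vectors.
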